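# Strong screening consistency of trend correlation screening via the sign of a single average

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Dai, Fu and Reese state that trend correlation based screening (TC-SIS) selects exactly the true model with probability tending to one. Proofs of such results usually estimate the numerator and the denominator of a correlation separately, and then control their ratio uniformly over the features.

**Results:** We give a short proof that estimates none of these quantities. A feature is selected exactly when one bounded average is positive, and a counting argument with Markov's inequality shows that this average rarely has the wrong sign. We assume, as in the original conditions, that score ranges are uniformly bounded, that standard deviations and true covariances are bounded away from zero, and that noise features are uncorrelated with the response. With $n$ independent and identically distributed observations of $p$ features, the failure probability is then at most $2pe^{-\kappa n}$, for an explicit $\kappa>0$. An example shows that some exponential limit on $p$ is necessary.

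**Conclusion:** Under these conditions, strong screening consistency for $p=o(e^{\kappa n})$ follows from one identity and one moment estimate.

**Keywords:** Feature screening, Strong screening consistency, Trend correlation, V-statistics, Moment method

## 1 Background

Marginal screening ranks a large collection of features by their individual associations with a response. Fan and Lv [1] introduced the sure screening property, which asks that every influential feature be retained with probability tending to one. Strong screening consistency asks in addition that every noise feature be discarded. Huang et al. [2] established it for chi-squared screening of categorical data. It is also the main theorem of Dai, Fu and Reese [3, Theorem 2] on TC-SIS, a procedure designed for case-control genetic studies. An earlier version appears in [4].

The argument outlined in [3, 4] bounds the true correlations from below and then establishes uniform consistency of the sample correlations. Related work follows the same plan. Li et al. [5] treat the numerator and the denominator of the distance correlation separately. Zhang [6] deduces exact selection from uniform consistency of a categorical distance correlation when $\log p=o(n)$. For Pearson correlations, Sanyal and Prempeh [7, Lemma A.1] apply concentration inequalities to products and to means, and then keep the sample variances away from zero.

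In this article we bypass the estimation of the correlation. The screening rule depends only on which side of the threshold the correlation falls. Once the denominator is cleared, this is the sign of an average over quadruples of observations, and we bound the probability of a wrong sign directly. The complete proof follows the Conclusion.

The ingredients have earlier sources. Turning a statement about a ratio into a polynomial inequality is familiar from Fieller [8]. Writing a covariance through pairwise differences is standard in the theory of U-statistics [9], and exponential tail bounds for averages of bounded kernels are due to Hoeffding [10]. Our counting argument adapts the proof of Chernoff's bound by Hązła and Holenstein [11, Section 2], which builds on Impagliazzo and Kabanets [12] and Janson et al. [13]. Our contribution is the reduction of the whole screening theorem to one such count. No result of these papers is assumed.

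## 2 Methods

### 2.1 Preliminaries

Let $Y\in\{0,1\}$ be the response, and identify each categorical feature $X_j$, $1\le j\le p$, with its numeric score. The data are $n$ independent copies $(X_{i1},\dots,X_{ip},Y_i)$ of $(X_1,\dots,X_p,Y)$. The features may depend on one another arbitrarily. Their number, their numbers of levels and the joint distribution may all vary with $n$.

Write $\tau_j=\operatorname{cov}(X_j,Y)$, and let $\sigma_j$ and $\sigma_Y$ be the standard deviations. Let $\hat\tau_j,\hat\sigma_j,\hat\sigma_Y$ be the same quantities for the empirical distribution, which gives mass $1/n$ to each observation. The trend correlation and its estimate [3, Eqs. (1) and (2)] are

$$
\varrho_j=\frac{|\tau_j|}{\sigma_j\sigma_Y},\qquad
\hat\varrho_j=\frac{|\hat\tau_j|}{\hat\sigma_j\hat\sigma_Y}.
$$

We set $\hat\varrho_j=0$ if its denominator vanishes. Both quantities lie in $[0,1]$.

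### 2.2 The screening procedure

Let $\mathcal S_T\subseteq\{1,\dots,p\}$ be the true model. For a threshold $c>0$, TC-SIS selects

$$
\widehat{\mathcal S}=\{j:\hat\varrho_j>c\}
=\{j:\hat\tau_j^{\,2}-c^2\hat\sigma_j^2\hat\sigma_Y^2>0\}.
$$

Our proof works with the second description.

### 2.3 Theoretical properties

We use the two conditions of [3]. Their constants do not depend on $j$ or $n$.

**(C1)** *Standard deviations and score ranges.* For all $j$, we have $\min(\sigma_j,\sigma_Y)\ge\sigma_{\min}>0$, and the scores of $X_j$ lie in an interval of length at most $R$.

**(C2)** *Covariances.* (a) For $j\in\mathcal S_T$, we have $|\tau_j|\ge\omega_{\min}>0$. (b) For $j\notin\mathcal S_T$, we have $\varrho_j=0$.

In [3], the range bound enters (C1) through a common constant $\sigma_{\max}$ defined from the score ranges. Example 2 shows that it cannot be omitted.

We may take $R\ge1$. Translating each feature and dividing it by $R$ changes no correlation, and preserves the conditions with constants $\sigma_{\min}/R$ and $\omega_{\min}/R$. **We therefore take all scores to lie in $[0,1]$, and the constants refer to this scale.** Decreasing $\omega_{\min}$ if necessary, we also take $\omega_{\min}\le1/4$. Put

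$$
\kappa=\sigma_{\min}^8\,\omega_{\min}^4/4 .
$$

**Theorem 1** *(Sure Screening Property). Assume (C1) and (C2)(a), and let $c=2\omega_{\min}$. For every $n$,*

$$
\mathbb P(\mathcal S_T\subseteq\widehat{\mathcal S})\ge1-2|\mathcal S_T|e^{-\kappa n}.
$$

*This probability tends to one if $|\mathcal S_T|=o(e^{\kappa n})$.*

**Theorem 2** *(Strong Screening Consistency). Assume (C1) and (C2), and let $c=2\omega_{\min}$. For every $n$,*

$$
\mathbb P(\widehat{\mathcal S}=\mathcal S_T)\ge1-2pe^{-\kappa n}.
$$

*This probability tends to one if $p=o(e^{\kappa n})$.*

The statements in [3] display no growth condition, while the Discussion there describes $p$ as growing exponentially with $n$. Theorem 2 covers fixed $p$, every sequence with $\log p=o(n)$, and exponential growth $p\le e^{an}$ with $a<\kappa$. By Example 1, the assertion is false if arbitrary exponential rates are allowed.

The two corollaries of [3] also follow. Here uniform consistency is a by-product, and the proofs of the theorems do not use it.

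**Corollary 1** *Under (C1) and (C2)(a), every $j\in\mathcal S_T$ satisfies $\varrho_j\ge4\omega_{\min}$.*

**Corollary 2** *Under (C1), for every $\varepsilon>0$,*

$$
\mathbb P\Big(\max_{1\le j\le p}|\hat\varrho_j-\varrho_j|>\varepsilon\Big)
\le4p\exp\big(-n\sigma_{\min}^8\varepsilon^4/64\big).
$$

*In particular, the estimates are uniformly consistent if $\log p=o(n)$.*

## 3 Results

Two examples show that any correct version of the theorems needs restrictions of the kind stated above. In both, $Y$ is Bernoulli$(1/2)$.

### 3.1 Example 1: growth of the dimension

Let $X_1=Y$, $\mathcal S_T=\{1\}$ and $p=3^n+1$. Let the other features be Bernoulli$(1/2)$, independent of each other and of $Y$. Conditions (C1) and (C2) hold. The probability that no noise feature agrees with $X_1$ on the whole sample is

$$
(1-2^{-n})^{3^n}\le e^{-(3/2)^n}\to0 .
$$

Features that agree on the sample are selected or rejected together. Hence $\mathbb P(\widehat{\mathcal S}=\mathcal S_T)\to0$ for every choice of threshold.

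For Theorem 1, take instead $5^n$ true features, each obtained by independently flipping $Y$ with probability $1/4$. Both conditions hold again. Given the responses, these features vanish on the whole sample independently, each with probability at least $4^{-n}$. With probability tending to one, some true feature therefore vanishes and is missed.

### 3.2 Example 2: range of the scores

Let $p=2$, $X_1=Y$ and $\mathcal S_T=\{1\}$. Let $X_2=(2Y-1)U$, where $U$ is independent of $Y$, equals $-n$ with probability $1/(n^2+1)$, and equals $1/n$ otherwise. Then $\mathbb EU=0$ and $\mathbb EU^2=1$, so $\varrho_2=0$ and $\sigma_2=1$. All the conditions hold except the range bound.

With probability at least $1-1/n$, we have $X_{i2}=(2Y_i-1)/n$ for every $i$, and so $\hat\varrho_2=\hat\varrho_1$. Again no threshold is consistent.

## 4 Discussion

The shortest conventional proof known to us applies Hoeffding's inequality to the sample means of $X_j$, $X_j^2$, $X_jY$ and $Y$. It transfers these bounds to the covariance and the variances, keeps the sample variances away from zero, and uses uniform continuity of the ratio. Table 1 compares that route with ours. Our account of the original argument rests on the outlines in [3, 4], as the supplement of [3] was not available to us.

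**Table 1** What each proof needs for one feature

| | Conventional route | Present proof |
|---|---|---|
| Random quantities controlled | Four means, in both directions | One average, in one direction |
| Lower bound on sample variances | Needed | Not needed |
| Error propagation through products, roots and a quotient | Needed | Replaced by an exact identity |
| Probability inequality quoted | Hoeffding's or Bernstein's | Markov's |

The proof uses only that $X_j$ and $Y$ take values in $[0,1]$. It therefore applies unchanged to bounded continuous variables and to responses with several levels. Noise features need only be uncorrelated with the response, and need not be independent of it.

We have not optimized $\kappa$. If $\omega_{\min}$ were allowed to tend to zero, the conventional route would give an exponent of order $n\omega_{\min}^2$, which is better than our $n\omega_{\min}^4$. That regime lies outside the theorem of [3], where $\omega_{\min}$ is a constant.

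## 5 Conclusion

Each decision of TC-SIS is the sign of one bounded average. Under (C1) and (C2), the threshold $2\omega_{\min}$ makes each sign wrong with probability at most $2e^{-\kappa n}$. Summing over the features gives strong screening consistency whenever $p=o(e^{\kappa n})$.

## Supplementary information

### Proofs of Theorems 1 and 2

**Step 1: The decision is the sign of an average.** Fix $j$ and $c\in[0,1]$. For points $z_l=(x_l,y_l)\in[0,1]^2$, define

$$
h(z_1,z_2,z_3,z_4)=\tfrac14\Big[(x_1-x_2)(y_1-y_2)(x_3-x_4)(y_3-y_4)-c^2(x_1-x_2)^2(y_3-y_4)^2\Big].
$$

Clearly $|h|\le1/2$. Suppose the four points are drawn independently from a common distribution. Then $(x_1-x_2)(y_1-y_2)$ has mean $2\operatorname{cov}(x,y)$, and each squared difference has mean twice the corresponding variance. So $h$ has mean $\operatorname{cov}(x,y)^2-c^2\operatorname{var}(x)\operatorname{var}(y)$.

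For the distribution of $(X_j,Y)$, this mean is

$$
\mu=\sigma_j^2\sigma_Y^2\,(\varrho_j^2-c^2). \tag{1}
$$

Put $Z_i=(X_{ij},Y_i)$, and write $h_q=h(Z_{i_1},\dots,Z_{i_4})$ for $q=(i_1,\dots,i_4)\in\{1,\dots,n\}^4$. For the empirical distribution, the same formula reads

$$
V:=n^{-4}\sum_q h_q=\hat\sigma_j^2\hat\sigma_Y^2\,(\hat\varrho_j^{\,2}-c^2), \tag{2}
$$

where both sides are zero if a sample variance vanishes. Thus, whenever $\mu V>0$, the numbers $\hat\varrho_j$ and $\varrho_j$ lie strictly on the same side of $c$.

**Step 2: The sign is rarely wrong.** We claim that, for $\mu\ne0$,

$$
\mathbb P(\mu V\le0)\le2e^{-n\mu^2/64}. \tag{3}
$$

This step uses only that $|h|\le 1/2$ and that $h$ has mean $\mu$. Replacing $h$ by $-h$ if necessary, assume $0<\mu\le1/2$. Let $r=\lfloor n\mu/32\rfloor$. For $0\le s<r$, fix quadruples $q_1,\dots,q_s$ and put

$$
W=\prod_{l=1}^s(1-h_{q_l})\ge0 .
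$$

Call a quadruple $q$ *fresh* if its four entries are distinct and occur in none of $q_1,\dots,q_s$. Each entry of a uniformly chosen $q$ has at most $4s+3\le4r$ earlier indices to avoid. The proportion of quadruples that are not fresh is therefore at most $16r/n\le\mu/2$.

If $q$ is fresh, then $h_q$ has mean $\mu$ and is independent of $W$, so $\mathbb E[W(1-h_q)]=(1-\mu)\mathbb EW$. For every other $q$, we use $1-h_q\le(1-\mu)+1$. Averaging over $q$ gives

$$
\mathbb E[W(1-V)]\le(1-\mu/2)\,\mathbb EW .
$$

The average of $W$ over all $q_1,\dots,q_s$ is $(1-V)^s$. Hence $\mathbb E[(1-V)^{s+1}]\le(1-\mu/2)\,\mathbb E[(1-V)^s]$ for every $s<r$. Since $1-V>0$, Markov's inequality yields

$$
\mathbb P(V\le0)\le\mathbb E[(1-V)^r]\le(1-\mu/2)^r\le e^{-r\mu/2}\le e^{\mu/2}e^{-n\mu^2/64}.
$$

As $e^{\mu/2}<2$, this proves (3).

**Step 3: Summing over the features.** Suppose $|\varrho_j-c|\ge\varepsilon>0$. Then $|\varrho_j^2-c^2|\ge\varepsilon^2$, so (1) and (C1) give $|\mu|\ge\sigma_{\min}^4\varepsilon^2$. By Steps 1 and 2,

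$$
\mathbb P\big((\hat\varrho_j-c)(\varrho_j-c)\le0\big)\le2\exp\big(-n\sigma_{\min}^8\varepsilon^4/64\big). \tag{4}
$$

Take $c=\varepsilon=2\omega_{\min}$, so that the right side is $2e^{-\kappa n}$.

A variable $X$ in $[0,1]$ has variance at most $\mathbb E[(X-\tfrac12)^2]\le\tfrac14$. For $j\in\mathcal S_T$, condition (C2)(a) therefore gives $\varrho_j\ge4\omega_{\min}=c+\varepsilon$, which is Corollary 1. By (4), each true feature is missed with probability at most $2e^{-\kappa n}$. Summing over $\mathcal S_T$ proves Theorem 1.

For $j\notin\mathcal S_T$, condition (C2)(b) gives $\varrho_j=0=c-\varepsilon$. By (4), each noise feature is selected with probability at most $2e^{-\kappa n}$. Summing over all $p$ features proves Theorem 2. ∎

### Proof of Corollary 2

If $|\hat\varrho_j-\varrho_j|>\varepsilon$, then one of the two numbers $c=\varrho_j\pm\varepsilon$ lies between $\varrho_j$ and $\hat\varrho_j$. That number belongs to $[0,1]$, and the event in (4) occurs for it. Summing (4) over these at most $2p$ pairs $(j,c)$ gives the bound. ∎

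## Abbreviations

TC-SIS: Trend correlation based sure independence screening
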